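\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\df}{\operatorname{def}}
\allowdisplaybreaks

\begin{document}

\title{When $t$-Wise Privacy Is Asymptotically Free in Single-Server Private Information Retrieval\\ with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who holds $M$ of the $K$ messages stored on a server wants to retrieve $D$ others. Hiding whether any single message is wanted costs a download of about $DK/(D+M)$ messages, but the known protocols with this cost expose correlations between the wanted messages. This paper studies $t$-wise privacy, under which the query is independent of which members of any given set of $t$ messages are wanted. Let $t\geq 2$ be fixed, let $D\to\infty$, and let $M/D$ tend to a positive finite limit. We prove that the download $(1+o(1))DK/(D+M)$ remains achievable if and only if this limit is an integer or $D=K^{1-o(1)}$. When $D$ and $M$ are proportional to $K$, it is achievable for every $t=K^{o(1)}$. The protocols are linear over fields of characteristic two, with exact privacy and zero error, and the converse covers non-linear protocols. We also find the capacity to first order when $M\leq D=o(\sqrt K)$, and for every limiting ratio when $K$ grows sufficiently fast relative to $D$.
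\end{abstract}

\section{Introduction}
In single-server private information retrieval with side information, a server stores $K$ messages. A user knows $M$ of them and wants $D$ others, and the server does not know which ones. The user tries to download as little as possible while concealing the demand. The case $D=1$ was solved by Kadhe \emph{et al.}~\cite{KGHERS}.

For $D\geq2$, two ways of concealing the demand have been studied. \emph{Joint privacy} hides the whole demand set~\cite{HGKES,LG,KHSK}. It can be very expensive: when $D>M$, the user must download $K-M$ messages~\cite{HGKES}. \emph{Individual privacy} hides only whether each single message is wanted~\cite{HKES,HS21}. Heidarzadeh and Sprintson~\cite{HS22} proved that a linear individually-private protocol downloads at least $DK/(D+M)$ messages. Their Group-and-Code protocol meets this bound under a divisibility condition.

The saving comes with a weakness. For $D=2M$, Group-and-Code splits the messages into triples, each containing two wanted messages or none. A server that discovers one wanted message can then narrow a second one down to two candidates. Indeed, \cite{HS22} recommends individual privacy for settings in which such correlations need no protection. This leaves open how much it costs to protect them.

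We study this question through \emph{$t$-wise privacy}, which hides the demand pattern on every set of $t$ messages. A server that knows the status of $t-1$ given messages then learns nothing from the query about the status of another. The cases $t=1$ and $t=D$ are individual and joint privacy. We know of no published analysis of the intermediate cases for this problem.

Our main result applies when $t\geq2$ is fixed, $D\to\infty$, and $M/D$ has a positive finite limit. It states that $t$-wise privacy costs asymptotically the same as individual privacy exactly when that limit is an integer or $D=K^{1-o(1)}$. For example, let $D=2M$, so that individual privacy costs about $2K/3$ and joint privacy costs $K-M$. Up to $o(K)$, the optimal $t$-wise private download is
\begin{itemize}
\item $3K/4$ if $D=o(\sqrt K)$;
\item bounded away from both $2K/3$ and $3K/4$ if $D=K^{1-\gamma}$ for a sufficiently small constant $\gamma>0$;
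\item $2K/3$ if $D=K^{1-o(1)}$.
\end{itemize}
When $D=\Omega(K)$, the last value holds for every $t=K^{o(1)}$.

The converse is a stability version of the bound of~\cite{HS22}. For achievability, we replace the short MDS codes of Group-and-Code by Reed--Muller codes, and place the demand and the side information on a random set whose indicator has low degree. This builds on the erasure-capacity theorem of Kudekar \emph{et al.}~\cite{KKMPSU} and on the fact, exploited by Reeves and Pfister~\cite{RP}, that restricting a Reed--Muller code to a subspace of small codimension barely changes its rate. Products of codes were used for multi-server retrieval in~\cite{FGHK}. Other borrowed ideas are credited where they appear.

\section{Problem Setup}
Write $[K]=\{1,\dots,K\}$, and let $\log$ be the base-$2$ logarithm. Let $D\geq2$, $M\geq1$, and $K\geq D+M$. Apart from the privacy condition, the model is that of~\cite{HS22}.

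The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform over $\F_q^n$. Entropy is measured in units of one message. The demand index set $\mathbf W$ and the side information index set $\mathbf S$ form a uniformly random pair of disjoint subsets of $[K]$ of sizes $D$ and $M$. The user sends a randomized query $\mathbf Q$, and $(\mathbf W,\mathbf S,\mathbf Q)$ is independent of the messages. The answer $\mathbf A$ is a function of $\mathbf Q$ and the messages. The \emph{recoverability condition} is that, for every realization $(W,S,Q)$ of positive probability, $\mathbf X_W$ is a function of $\mathbf A$ and $\mathbf X_S$.

For $1\leq t\leq D$, a protocol is \emph{$t$-wise private} if
\[
\Pp(T\subseteq\mathbf W\mid\mathbf Q=Q)=\tbinom Dt\big/\tbinom Kt
\]
for every query $Q$ and every $t$-subset $T$ of $[K]$. Summing over supersets gives the corresponding identity for smaller sets. By inclusion--exclusion, the condition therefore says that $\mathbf W\cap T$ is independent of $\mathbf Q$ whenever $|T|\leq t$.

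Let $L_t$ be the infimum of $H(\mathbf A)$ over all $q$, all $n$, and all $t$-wise private protocols, linear or not. The \emph{capacity} is $C_t:=D/L_t$. Clearly $L_1\leq L_2\leq\dots\leq L_D$. A protocol is \emph{linear} if its answer consists of $\F_q$-linear combinations of the messages.

Throughout, we write
\[
x:=\frac MD,\qquad \alpha:=\frac DK,\qquad \gamma:=\frac{\log(K/D)}{\log K},
\]
so that $D=K^{1-\gamma}$ and $DK/(D+M)=K/(1+x)$. A sequence of triples $(K,D,M)$ is \emph{regular} if $D\to\infty$ and $x\to x_0$ for some $0<x_0<\infty$. With $r:=\lfloor x\rfloor$, define
\begin{align*}
\phi(x)&:=\frac{2r+2-x}{(r+1)(r+2)},\\
G(x)&:=\phi(x)-\frac1{1+x}=\frac{(x-r)(r+1-x)}{(r+1)(r+2)(1+x)}.
\end{align*}
Thus $\phi$ interpolates $1/(1+x)$ linearly between consecutive integers, and $G(x)>0$ exactly when $x$ is not an integer.

\section{Main Results}
Theorem~\ref{thm:main} is our main result. It follows from the converse in Theorem~\ref{thm:conv} and the achievability results in Theorem~\ref{thm:ach}. Theorem~\ref{thm:sparse} sharpens the converse for sparse demands.

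\begin{theorem}\label{thm:main}
Fix $t\geq2$. Along a regular sequence, $C_t=(1+o(1))(D+M)/K$ if and only if $x_0$ is an integer or $D=K^{1-o(1)}$.
\end{theorem}

\begin{theorem}\label{thm:conv}
If $x$ is not an integer and $\alpha\leq G(x)^2/16$, then
\[
\frac{L_2}{K}\geq\frac1{1+x}+\frac{G(x)^4\,\gamma^2}{2601\,(1+x)^5}.
\]
\end{theorem}

The proof shows that a nearly optimal answer can be cut into small independent cells with little damage to recoverability. Pairwise privacy puts most wanted messages in different cells. Each of them must then use a whole number of side information messages of its own, which forces the cost $\phi(x)$.

\begin{theorem}\label{thm:sparse}
\emph{(a)} If $MD<K$, then
\[
\frac{L_2}{K}\geq1-\frac{x}{2-MD/K}.
\]
\emph{(b)} For all fixed $D$ and $M$, $\liminf_{K\to\infty}L_2/K\geq\phi(x)$.
\end{theorem}

\begin{theorem}\label{thm:ach}
Along a regular sequence, the following bounds hold for $t\geq 2$ and are achieved by linear protocols over fields of characteristic two.
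\begin{enumerate}
\item[\emph{(a)}] If $t$ is fixed, then $L_t/K\leq\frac1{1+x}+14\sqrt\gamma\,\log t+o(1)$.
\item[\emph{(b)}] If $D=\Omega(K)$ and $t=K^{o(1)}$, then $L_t/K\leq\frac1{1+x}+o(1)$.
\item[\emph{(c)}] If $D=o(K)$ and $t=o(D/\log D)$, then $L_t/K\leq\phi(x)+o(1)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) use Reed--Muller codes, and part (c) uses single parity checks. In each case we first build a scheme that works on average, and then make it exact at a cost of $o(K)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality~\eqref{eq:basic} below, which uses only individual privacy, gives $L_t\geq L_1\geq K/(1+x)$. By passing to subsequences, we may assume that $\gamma$ converges. If its limit is $0$, apply Theorem~\ref{thm:ach}(a). Otherwise $\alpha\to0$. If $x_0$ is an integer, Theorem~\ref{thm:ach}(c) gives $L_t/K\to1/(1+x_0)$. If it is not, Theorem~\ref{thm:conv} gives $\liminf L_t/K>1/(1+x_0)$.
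\end{proof}

\begin{remark}
Along a regular sequence with $2\leq t=o(D/\log D)$, Theorems~\ref{thm:sparse} and~\ref{thm:ach}(c) give
\[
C_t=(1+o(1))\frac{D}{\phi(x)K}
\]
in two cases: when $x_0\leq1$ and $D=o(\sqrt K)$, and for any $x_0$ when $K$ grows sufficiently fast relative to $D$. In these cases, protecting pairs is as expensive, to first order, as protecting $t$-sets.
\end{remark}

\begin{remark}
Along every regular sequence, $L_1/K\to1/(1+x_0)$. For $D=o(K)$, achievability follows from the protocol of~\cite{HKES}, which downloads at most $K/(1+x)+D+M$ messages. For $D=\Omega(K)$, it follows from Theorem~\ref{thm:ach}(b). Hence, for fixed $t$,
\[
\limsup L_t/L_1\leq(1+x_0)\phi(x_0)\leq 9/8.
\]
For $t\geq2$, the factor $9/8$ is attained when $D=2M=o(\sqrt K)$.
\end{remark}

\begin{remark}
For fixed $t\geq 2$, non-integer $x_0$, and small constant $\gamma$, the excess of $L_t/K$ over $1/(1+x)$ is asymptotically between constant multiples of $\gamma^2$ and $\sqrt\gamma$. We do not determine its exact order. We also do not know whether Theorem~\ref{thm:ach}(b) extends to $t=K^{c}$ for a constant $c>0$.
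\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Call a function $g$ on the subsets of $[K]$ a \emph{rank function} if it is nondecreasing and submodular and satisfies $0\leq g(I)\leq|I|$. Write $g(I|U):=g(I\cup U)-g(U)$. For fixed $U$, this is again a rank function.

Fix a $2$-wise private protocol and a query $Q$. In this section and the next, $(W,S)$ is a random pair with the distribution of $(\mathbf W,\mathbf S)$ given $\mathbf Q=Q$, and
\[
f(I):=H(\mathbf X_I\mid\mathbf A,\mathbf Q=Q).
\]
Then $f$ is a rank function, and $f(W|S)=0$ always. Privacy gives $\Pp(i\in W)=\alpha$ and
\begin{equation}\label{eq:pair}
\Pp(i'\in W\mid i\in W)=\tfrac{D-1}{K-1}\leq\alpha\qquad(i'\neq i).
\end{equation}
Put $\rho:=1-f([K])/K=H(\mathbf A|\mathbf Q=Q)/K$. Since $H(\mathbf A)\geq H(\mathbf A|\mathbf Q)$, it suffices to prove each lower bound for $\rho$, uniformly in $Q$.

We use two standard facts. The first is a form of Shearer's inequality, and the second is the random-order argument used, for example, in~\cite{TB}.

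\begin{lemma}\label{lem:rank}
Let $g$ be a rank function.
\begin{enumerate}
\item[\emph{(a)}] If a random set $U$ contains each element of a fixed set $I$ with probability at least $p$, then $\E g(I\cap U)\geq p\,g(I)$ and $\E g(I|U)\leq(1-p)g(I)$.
\item[\emph{(b)}] For any sets $R_i\subseteq[K]\setminus\{i\}$,
\[
K-g([K])\geq\sum_{i\in[K]}\frac{1-g(i|R_i)}{1+|R_i|}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), submodularity gives $g(I\cap U)\geq\sum_{i\in I\cap U}g(i|I\cap[i-1])$ and $g(I|U)\leq g(I)-g(I\cap U)$. Take expectations. For (b), order $[K]$ at random. The left side is the sum of the nonnegative terms $1-g(i|\text{predecessors of }i)$. With probability $1/(1+|R_i|)$, all of $R_i$ precedes $i$, and then the $i$th term is at least $1-g(i|R_i)$.
\end{proof}

Two integers with sum $2r+3$ have product at most $(r+1)(r+2)$. Hence, for every integer $\ell\geq0$,
\begin{equation}\label{eq:line}
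\frac1{1+\ell}\geq\frac{2r+2-\ell}{(r+1)(r+2)}.
\end{equation}

\subsection{Equalizing the Side Information}
Let $(W_j,S_j)$, $j\geq1$, be independent copies of $(W,S)$. Put $V:=W\cup S$, $V_j:=W_j\cup S_j$, and $U_j:=V_1\cup\dots\cup V_j$, with $U_0=\emptyset$. Almost surely $U_j=[K]$ eventually, so
\[
f([K])=\sum_{j\geq1}f(V_j|U_{j-1})\leq\sum_{j\geq1}|S_j\setminus U_{j-1}|.
\]
The numbers $z_i:=\Pp(i\in S)/\alpha$ have mean $x$. Index $i$ first appears as side information with probability $z_i/(1+z_i)$. Taking expectations gives
\begin{equation}\label{eq:basic}
\rho\geq\frac1K\sum_i\frac1{1+z_i}=\frac1{1+x}+\frac1{K}\sum_i\frac{(z_i-x)^2}{(1+x)^2(1+z_i)}.
\end{equation}
This is the entropy form of the bound proved for linear protocols in~\cite{HS22}.

Put $\epsilon:=\rho-1/(1+x)\in[0,1]$. By~\eqref{eq:basic} and Cauchy--Schwarz,
\begin{equation}\label{eq:Delta}
\Delta:=\frac\alpha2\sum_i|z_i-x|\leq\frac D2(1+x)^{3/2}\sqrt\epsilon.
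\end{equation}
Now modify $S$ at random so that $\Pp(i\in S)=M/K$ for every $i$. If $z_i>x$, delete $i$ from $S$ with a suitable probability. If $z_i<x$, insert $i$ with a suitable probability when $i\notin V$; this is possible because $D+M\leq K$. The expected numbers of deletions and of insertions are both $\Delta$.

For the rest of this section, $(W,S)$, $V$, and their copies refer to the modified pair. The law of $W$ is unchanged, $W\cap S=\emptyset$, $\E|S|=M$, and
\begin{equation}\label{eq:mod}
\begin{gathered}
\Pp(i\in V)=b:=(D+M)/K,\\
\E f(W|S)\leq\Delta,\qquad \E f(V)\leq M+\Delta.
\end{gathered}
\end{equation}

\subsection{Splitting the Rank Function}
Start with $g=f$ and the partition of $[K]$ into one cell. In each \emph{round}, draw a fresh sequence $(W_j,S_j)$, refine the partition by the sets $P_j:=V_j\setminus U_{j-1}$, and replace $g$ by
\[
g'(I):=\sum_{j\geq1}g(I\cap P_j|U_{j-1}).
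\]
Then $g'$ is a rank function with $g'\leq g$ and $g'([K])=g([K])$. If $g$ is the sum of its restrictions to the old cells, then $g'$ is the sum of its restrictions to the new cells.

Define $\df(g):=\E g(W|S)$, where the expectation is over a pair $(W,S)$ independent of all rounds. We claim that, averaging over one round,
\begin{equation}\label{eq:step}
\E\df(g')\leq\df(g)+\Delta+\epsilon(D+M).
\end{equation}
By Lemma~\ref{lem:rank}(a), applied to $g(\cdot|U_{j-1})$ and the random set $V_j$,
\begin{align*}
\E g'(S)&=\sum_{j\geq1}\E g(S\cap V_j|U_{j-1})\geq b\sum_{j\geq1}\E g(S|U_{j-1})\\
&=b\sum_{j\geq1}\big[\E g(V|U_{j-1})-\E g(W|S\cup U_{j-1})\big].
\end{align*}
The pairs $(V,U_{j-1})$ and $(V_j,U_{j-1})$ have the same law, so the first terms in the brackets sum to $g([K])=(1-\rho)K$. By Lemma~\ref{lem:rank}(a), applied to $g(\cdot|S)$, the second term is at most $(1-b)^{j-1}\df(g)$. Therefore
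\[
\E g'(S)\geq M-\epsilon(D+M)-\df(g).
\]
Also, $\E g'(V)\leq\E f(V)\leq M+\Delta$. Subtracting proves~\eqref{eq:step}. By~\eqref{eq:mod}, the function $g_J$ obtained after $J$ rounds satisfies
\begin{equation}\label{eq:def}
\E\df(g_J)\leq(J+1)\Delta+J\epsilon(D+M).
\end{equation}

\subsection{The Cells Become Small}
Call a cell \emph{large} if it has at least $\alpha^{-1/2}$ elements. Let $\theta_J$ be the expected fraction of indices in large cells after $J$ rounds. It is nonincreasing in $J$. We show that
\begin{equation}\label{eq:theta}
\theta_J\leq\frac{4(1+x)}{\gamma(J+1)}.
\end{equation}

Consider the potential $\sum_I|I|\ln|I|$, summed over cells. It starts at $K\ln K$ and stays nonnegative. Splitting a cell into pieces of sizes $n_1,n_2,\dots$ lowers it by
\[
\sum_j n_j\ln\frac{n_1+n_2+\cdots}{n_j}.
\]
This expression is nondecreasing in each $n_j$, so we may bound it from below by counting only some of the indices.

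In a given round, \emph{mark} the indices in $\bigcup_j(P_j\cap W_j)$. Each index is marked with probability $\pi:=1/(1+x)$. Fix a large cell $I$, and let $I^*$ be its set of marked indices. For $i\in I^*$, let $m_i$ be the number of marked indices in its new cell. The decrease due to $I$ is at least
\[
|I^*|\ln|I^*|-\sum_{i\in I^*}\ln m_i.
\]
Given that $i$ is marked, the first $W_j$ containing it has the law of $W$ given $i\in W$. So~\eqref{eq:pair} bounds the conditional mean of $m_i$ by $1+\alpha|I|$. Applying Jensen's inequality to both terms, the expected decrease is at least
\[
\pi|I|\ln\frac{\pi|I|}{1+\alpha|I|}\geq\pi|I|\ln\frac{\pi}{2\sqrt\alpha}\geq\frac{\pi\gamma}4|I|\ln K.
\]
The last step uses $\alpha^{1/4}\leq\pi/2$, which follows from $\sqrt\alpha\leq G(x)\leq\pi^2/4$. Summing over the large cells in $J+1$ rounds gives $(J+1)\theta_J\pi\gamma/4\leq1$, which is~\eqref{eq:theta}.

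\subsection{Completing the Proof}
Consider the cells after $J$ rounds and an independent pair $(W,S)$. For $w\in W$, let $S_w$ be the part of $S$ in the cell of $w$. Let $W^\circ$ be the set of $w\in W$ that share their cell with no other element of $W$. By~\eqref{eq:pair},
\[
\E|W^\circ|\geq D(1-\theta_J-\sqrt\alpha).
\]
The elements of $W^\circ$ lie in different cells, and $g_J$ is additive over cells. Hence
\[
\sum_{w\in W^\circ}|S_w|\leq|S|,\qquad\sum_{w\in W^\circ}g_J(w|S_w)\leq g_J(W|S).
\]
Apply Lemma~\ref{lem:rank}(b) to $g_J$, with $R_w$ distributed as $S_w$ given $w\in W$. Averaging and multiplying by $\alpha$ gives
\begin{align*}
\rho D&\geq\E\sum_{w\in W}\frac{1-g_J(w|S_w)}{1+|S_w|}\\
&\geq\E\sum_{w\in W^\circ}\frac1{1+|S_w|}-\E\df(g_J).
\end{align*}
By~\eqref{eq:line}, and since $2r+2\leq(r+1)(r+2)$,
\[
\rho\geq\phi(x)-\theta_J-\sqrt\alpha-\E\df(g_J)/D.
\]
Substituting~\eqref{eq:Delta}, \eqref{eq:def}, and~\eqref{eq:theta}, and using $\epsilon\leq\sqrt\epsilon$, we obtain
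\[
G(x)\leq\frac{4(1+x)}{\gamma(J+1)}+\sqrt\alpha+\frac32(J+1)(1+x)^{3/2}\sqrt\epsilon.
\]
Choose $J+1=\lceil16(1+x)/(\gamma G(x))\rceil\leq17(1+x)/(\gamma G(x))$. The first two terms on the right are then at most $G(x)/4$ each. Thus $\sqrt\epsilon\geq\gamma G(x)^2/(51(1+x)^{5/2})$, which proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sparse}}
We return to the unmodified pair $(W,S)$, for which $|S|=M$ and $f(W|S)=0$.

\subsection{Proof of Part (a)}
Let $W_1,W_2,\dots$ be independent copies of $W$, independent of $(W,S)$, and now put $U_j:=W_1\cup\dots\cup W_j$. By the chain rule, $f([K])=\sum_{j\geq0}\E f(W|U_j)$.

Fix $(W,S)$, and let $p:=\Pp(W_1\cap S=\emptyset)\geq1-M\alpha>0$. By~\eqref{eq:pair}, every $w\in W$ satisfies
\[
\Pp(w\in W_1,\ W_1\cap S=\emptyset)\geq a:=\alpha(1-M\alpha).
\]
Condition on which of $W_1,\dots,W_j$ meet $S$, and on the values of those that do. This fixes $S\cap U_j$. If $m$ of the $j$ sets miss $S$, then each $w\in W$ lies in $U_j$ with conditional probability at least $1-(1-a/p)^m$. By Lemma~\ref{lem:rank}(a), the conditional mean of $f(W|U_j)$ is at most
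\[
(1-a/p)^mf(W|S\cap U_j)\leq(1-a/p)^m|S\setminus U_j|.
\]
For each $i\in S$, independence gives
\begin{align*}
\E\big[(1-a/p)^m\mathbf 1_{i\notin U_j}\big]&=\big(p(1-a/p)+1-p-\alpha\big)^j\\
&=(1-a-\alpha)^j.
\end{align*}
Summing over $i$ and $j$ yields $f([K])\leq M/(a+\alpha)=Kx/(2-M\alpha)$, as required.\hfill$\square$

\subsection{Proof of Part (b)}
As in the argument of Katz and Trevisan~\cite{KT}, we reveal a sparse random set of messages. Fix $0<\eta<1$, and let $U$ contain each index independently with probability $\eta$. Put $\epsilon_0:=\eta$. For $j=1,\dots,M$, choose an integer $p_j\geq2$ with $(1-\eta^M)^{p_j}\leq\epsilon_{j-1}/2$, and put $\epsilon_j:=\epsilon_{j-1}/(2p_j)$.

Call $R\subseteq[K]\setminus\{i\}$ \emph{sufficient} for $i$ if $|R|\leq M$ and
\[
\Pp\big(f(i|R\cup U)>0\big)\leq\epsilon_{|R|}.
\]
Let $\mathcal R_i$ be the family of inclusion-minimal sufficient sets. It is nonempty, because $S$ is sufficient for every $w\in W$.

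The $j$-element members of $\mathcal R_i$ contain no sunflower with $p_j$ petals, that is, no $p_j$ sets whose pairwise intersections all equal one set $R_0$. Indeed, except with probability $(1-\eta^M)^{p_j}$, one of these sets would lie in $R_0\cup U$. This would give
\[
\Pp\big(f(i|R_0\cup U)>0\big)\leq(1-\eta^M)^{p_j}+p_j\epsilon_j\leq\epsilon_{j-1},
\]
making $R_0$ sufficient, contrary to minimality. By the Erd\H{o}s--Rado lemma~\cite{ER}, there are at most $j!(p_j-1)^j$ such members. Thus the union $\Gamma_i$ of the sets in $\mathcal R_i$ has size at most a constant $c=c(M,\eta)$.

Let $\Omega$ be the set of indices that lie in more than $\sqrt K$ of the sets $\Gamma_i$. Then $|\Omega|\leq c\sqrt K$, and each $\Gamma_i\setminus\Omega$ meets at most $c\sqrt K$ other sets $\Gamma_{i'}$. By~\eqref{eq:pair}, the sets $\Gamma_w\setminus\Omega$, $w\in W$, are pairwise disjoint except with probability $cK^{3/2}\alpha^2=o(1)$.

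Choose $R_i\in\mathcal R_i$ minimizing $\ell_i:=|R_i\setminus\Omega|$. The set $S$ contains a member of $\mathcal R_w$ for every $w\in W$. Therefore
\[
\alpha\sum_i\ell_i=\E\sum_{w\in W}\ell_w\leq M+o(1),
\]
so the mean of the $\ell_i$ is at most $x+o(1)$. Apply Lemma~\ref{lem:rank}(b) to $g:=f(\cdot|U\cup\Omega)$ and the sets $R_i\setminus\Omega$. We have $\E g(i|R_i\setminus\Omega)\leq\eta$ and $f([K])\leq g([K])+|U|+|\Omega|$. With~\eqref{eq:line}, this gives
\[
\rho\geq\frac1K\sum_i\frac1{1+\ell_i}-2\eta-o(1)\geq\phi(x)-2\eta-o(1),
\]
uniformly in the protocol and the query. Let $\eta\to0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ach}}
In a linear code, say that a set of coordinates $S$ \emph{determines} a set $I$ if every codeword that vanishes on $S$ also vanishes on $I$.

Suppose that we have a code of length $K$ with a full-rank parity-check matrix $\mathsf H$. Suppose also that $\mu$ is a distribution on disjoint pairs $(W_0,S_0)$ of sizes $D$ and $M$, such that $S_0$ always determines $W_0$ and all $t$-sets are equally likely to lie in $W_0$. We use the following protocol, whose random relabeling is as in~\cite{KHSK}.

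\textbf{Step 1:} Given $(W,S)$, the user draws $(W_0,S_0)$ from $\mu$. The query is a permutation $\sigma$ of $[K]$, chosen uniformly subject to $\sigma(W_0)=W$ and $\sigma(S_0)=S$.

\textbf{Step 2:} The server returns $\mathsf H[\mathbf X_{\sigma(1)},\dots,\mathbf X_{\sigma(K)}]^{\mathsf T}$.

\textbf{Step 3:} The user finds any message vector consistent with the answer and the side information, and reads off the demand.

Any two consistent vectors differ by a codeword vanishing on $S_0$, so the recoverability condition holds. Since $(\mathbf W,\mathbf S)$ is uniform, $\sigma$ is uniform and independent of $(W_0,S_0)$. Given $\sigma$, all $t$-sets are thus equally likely to lie in $\mathbf W=\sigma(W_0)$, which is $t$-wise privacy. The download is the redundancy of the code. It remains to construct the code and $\mu$.

\subsection{From Average Recovery to an Exact Protocol}
We first record a standard expander construction; see~\cite{RMV} for the use of such codes in cooperative local repair.

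\begin{lemma}\label{lem:exp}
For every integer $\ell\geq1$, there is a family of at most $4\lceil K/\ell\rceil$ subsets of $[K]$, each of size at most $\ell$, such that every nonempty $F\subseteq[K]$ with $|F|\leq K/(20\ell^2)$ meets some member in exactly one index.
\end{lemma}
\begin{proof}
Adding dummy indices, assume that $\ell\mid K$. Take the parts of four independent uniform partitions into sets of size $\ell$. Let $s=|F|\geq2$. If no part of a given partition meets $F$ exactly once, then $F$ lies in $\lfloor s/2\rfloor$ of its parts. This has probability at most
\[
\binom{K/\ell}{\lfloor s/2\rfloor}\Big(\frac{s\ell}{2K}\Big)^s\leq\Big(\frac{es\ell}{2K}\Big)^{s/2}.
\]
The probability that some $F$ fails in all four partitions is therefore at most $\sum_s(eK/s)^s(es\ell/(2K))^{2s}\leq\sum_{s\geq2}(e^3/80)^s<1$.
\end{proof}

\begin{lemma}\label{lem:exact}
Consider a regular sequence, and let $Nt\log D=o(D)$. Suppose that we have a linear code of length $K$ and redundancy $L$, and a partition of $[K]$ into groups of size at most $N$. Let $Z\subseteq[K]$, $F\subseteq Z$, and $S\subseteq[K]\setminus Z$ be random sets, with the restrictions of $(Z,F,S)$ to different groups independent. Assume that, for a constant $\eta>0$,
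\begin{enumerate}
\item[\emph{(i)}] $\Pp(T\subseteq Z)$ has the same value $p_0>0$ for all $t$-sets $T$;
\item[\emph{(ii)}] $S$ always determines $Z\setminus F$;
\item[\emph{(iii)}] $\E|Z|\geq(1+\eta)D$, $\E|S|\leq(1-\eta)M$, and $\E|F|=o(D)$.
\end{enumerate}
Then there is a $t$-wise private linear protocol over the same field with download at most $L+o(K)$.
\end{lemma}
\begin{proof}
Fix $\ell$, and add one parity check for each set in Lemma~\ref{lem:exp}, requiring its coordinates to sum to zero. Put $\delta:=\min\{\eta x_0/(4\ell),1/(20\ell^2)\}$. Call an outcome \emph{good} if
\[
|Z|\geq D+t,\qquad|S|\leq(1-\eta/2)M,\qquad|F|\leq\delta D.
\]
In a good outcome, the new checks determine the elements of $F$ one at a time, using at most $\ell|F|$ further coordinates outside $Z$. For large $D$, we have $\ell|F|\leq\eta M/2$. So $Z$ is determined by at most $M$ coordinates outside it. After padding, every $D$-subset $W_0$ of $Z$ is determined by an $M$-set disjoint from $W_0$.

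Fix a $t$-set $T$ and condition on $T\subseteq Z$. The groups remain independent, and at most $t$ of them change their law. Each expectation in (iii) thus changes by at most $Nt=o(D)$. Chernoff's bound for sums of independent variables in $[0,N]$ gives, for large $D$,
\begin{align*}
c_T:=\Pp(\text{good}\mid T\subseteq Z)&\geq1-e^{-\Omega(D/N)}\\
&\geq1-\tfrac12(D+t)^{-2t}.
\end{align*}

We remove the remaining error inside slightly larger sets, an idea used for fractional clique decompositions in~\cite{DLP}. Give each $(D+t)$-set $Y$ the weight
\[
\nu(Y):=\frac1{p_0}\,\E\Big[\tbinom{|Z|-t}{D}^{-1};\ \text{good},\ Y\subseteq Z\Big],
\]
where the expectation is restricted to the indicated event. Then $\sum_{Y\supseteq T}\nu(Y)=c_T$. For each $Y$, we seek weights $\omega_Y(W_0)\geq0$ on its $D$-subsets such that
\begin{equation}\label{eq:system}
\sum_{W_0:\,T\subseteq W_0\subseteq Y}\omega_Y(W_0)=1/c_T\quad\text{for all $t$-sets $T\subseteq Y$}.
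\end{equation}
Index the unknowns by the $t$-sets $Y\setminus W_0$. The matrix of~\eqref{eq:system} is then the adjacency matrix of the Kneser graph on the $t$-subsets of $Y$. It is symmetric with eigenvalues $(-1)^j\binom{D-j}{t-j}$, $0\leq j\leq t$~\cite{Lov}, so its inverse has operator norm at most $1$.

For the all-ones right side, the solution is the constant $\binom Dt^{-1}$. The actual right side differs from it in Euclidean norm by at most
\[
\tbinom{D+t}t^{1/2}(D+t)^{-2t}\leq\tbinom Dt^{-1}.
\]
Hence the solution of~\eqref{eq:system} is nonnegative.

Give $W_0$ the weight $\sum_{Y\supseteq W_0}\nu(Y)\omega_Y(W_0)$. Every $t$-set is covered with total weight exactly $1$, and every $W_0$ of positive weight lies in the set $Z$ of a good outcome. Normalizing gives the required $\mu$. The download is at most $L+4\lceil K/\ell\rceil$, and $\ell$ is arbitrary.
\end{proof}

\subsection{Proof of Part (c)}
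Fix $0<y<x_0$. Partition $[K]$ into groups of sizes $\lfloor y\rfloor+1$ and $\lfloor y\rfloor+2$ and $O(1)$ singletons, with $(y-\lfloor y\rfloor)K+O(1)$ indices in groups of the larger size. Impose one binary parity check on each group. The redundancy is $\phi(y)K+O(1)$, and an average index shares its group with $y+o(1)$ others.

Let $Z$ contain each index independently with probability $p:=(1+\eta)\alpha$. Let $F$ consist of the elements of $Z$ that share a group with another element of $Z$. Let $S$ consist of the other members of the groups that meet $Z$ exactly once. Then $\E|F|=O(p^2K)=o(D)$ and $\E|S|\leq(1+\eta)(y+o(1))D$. For small $\eta$, Lemma~\ref{lem:exact} applies with $N=O(1)$. Letting $y\to x_0$ finishes the proof.\hfill$\square$

\subsection{Reed--Muller Codes and Low-Degree Sets}
Let $q=2^k$ and $N=q^m$. Let $\mathcal C_d$ be the code of functions $\F_q^m\to\F_q$ given by polynomials of total degree at most $d$, with $\mathcal C_d=\{0\}$ for $d<0$. Counting reduced monomials, its rate is
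\[
R_d=\Pp(\xi_1+\dots+\xi_m\leq d),
\]
where the $\xi_i$ are independent and uniform on $\{0,\dots,q-1\}$. Condition on all but the most significant bit of each $\xi_i$. An interval of $q/2$ integers then allows only one value for the sum of the $m$ remaining bits. Hence
\begin{equation}\label{eq:rate}
R_{d+q/2}-R_d\leq2^{-m}\tbinom m{\lfloor m/2\rfloor}\leq m^{-1/2}.
\end{equation}

The next lemma is due to Kudekar \emph{et al.}~\cite{KKMPSU}. We repeat the argument because the field size varies here.

\begin{lemma}\label{lem:erasure}
Fix $0<u_0<u<1$, and suppose that $R_d\leq u_0$. Let $U$ contain each coordinate other than $w$ independently with probability $u$. Then $U$ determines $w$ in $\mathcal C_d$ with probability $1-o(1)$ as $N\to\infty$, uniformly in $q,m,d,w$.
\end{lemma}
\begin{proof}
Let $\lambda(v)$ be the probability that $w$ is not determined when the sampling probability is $v$. It is nonincreasing in $v$. The affine group preserves $\mathcal C_d$ and is doubly transitive, so $\lambda$ does not depend on $w$. Revealing the coordinates at independent uniform times shows that $\int_0^1\lambda(v)\,dv=R_d$. For $v:=(u_0+u)/2$, it follows that $\lambda(v)\leq u_0/v<1$.

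The event that $w$ is determined is increasing and invariant under a transitive group on the other $N-1$ coordinates. By the Friedgut--Kalai theorem~\cite{FK}, if such an event has probability above $\varepsilon<1/2$ at $v$, then it has probability above $1-\varepsilon$ at $v+c\log(1/(2\varepsilon))/\log(N-1)$, where $c$ is absolute. For each small fixed $\varepsilon$, this point is below $u$ when $N$ is large.
\end{proof}

\begin{lemma}\label{lem:mask}
Let $2\leq t\leq q$ and $1\leq h\leq k$, and let $b\in[0,1]$ be a multiple of $2^{-h}$. Put $s:=\min\{h,\lceil\log t\rceil+1\}$. There is a random set $V\subseteq\F_q^m$ such that the events $w\in V$ are $t$-wise independent with probability $b$, and the indicator $\mathbf 1_V$ always belongs to $\mathcal C_{sq}$.
\end{lemma}
\begin{proof}
Identify $\F_q^m$ with $\F_{q^m}$. Let
\[
\tau(y):=\operatorname{Tr}_{\F_{q^m}/\F_q}\Big(\sum_{j=0}^{t-1}a_jy^j\Big),
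\]
with independent uniform $a_j\in\F_{q^m}$. The values of $\tau$ are $t$-wise independent and uniform in $\F_q$. Fix a basis of $\F_q$ over $\F_2$. Let $\psi:\F_q\to\{0,1\}$ depend only on the first $h$ binary coordinates and equal $1$ on a fraction $b$ of $\F_q$. Define $\mathbf 1_V:=\psi\circ\tau$. Only the degree bound remains to be checked.

Each binary coordinate of $z\in\F_q$ is a linear combination of $z^{2^i}$, $0\leq i<k$. The function $\psi$ has degree at most $h$ in these coordinates. Merging repeated factors and using $z^q=z$, we can write $\psi(z)$ as a linear combination of products $\prod_{i\in I}z^{2^i}$ with $I\subseteq\{0,\dots,k-1\}$ and $|I|\leq h$.

The function $\tau^{2^i}$ is a linear combination of the functions $(y^{j2^i})^{q^l}$ with $j<t$. Write $j2^i=j_0+j_1q$ with $0\leq j_0<q$. Then $j_0\leq q-2^i$ and $j_1<2^i$, so $j_0+j_1\leq\min\{q,t2^i\}$. Every map $y\mapsto y^{q^l}$ is $\F_q$-linear. Thus $\tau^{2^i}$ has degree at most $\min\{q,t2^i\}$ in the $m$ coordinates of $y$.

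The sum of these degrees over $i\in I$ is at most $hq$. It is also at most $(\lceil\log t\rceil+1)q$: the largest $\lceil\log t\rceil$ values of $i<k$ contribute at most $q$ each, and the others contribute at most $q$ in total. The polynomial obtained has coefficients in $\F_{q^m}$. Applying an $\F_q$-linear projection onto $\F_q$ to its coefficients leaves its values unchanged.
\end{proof}

\subsection{Proof of Parts (a) and (b)}
In part (a), assume that $\gamma\leq1/8$, since otherwise the bound exceeds $1$. Fix $0<u_0<u<x_0/(1+x_0)$ and an integer $c\geq1$ with $(1-2^{-c})(1-u)(1+x_0)>1$. Set
\begin{gather*}
h:=\lceil\log(K/D)\rceil+c,\qquad k:=\max\{h,\lceil\log t\rceil\},\\
q:=2^k,\qquad m:=\lfloor(\log K)/(2k)\rfloor,\qquad N:=q^m.
\end{gather*}
For large $K$, we have $m\geq(\log K)/(4k)$ and $K^{1/4}\leq N\leq K^{1/2}$. Also, $Nt\log D=o(D)$. Let $b$ be the largest multiple of $2^{-h}$ not exceeding $(D+M)/K$. Then $b\geq(1-2^{-c})(D+M)/K$.

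Take $s$ as in Lemma~\ref{lem:mask}, and let $d$ be the largest integer with $R_{d+sq}\leq u_0$. By~\eqref{eq:rate},
\[
R_d\geq u_0-(2s+1)/\sqrt m.
\]
Split $[K]$ into groups of size $N$ and one remainder of size less than $N$. Use the code $\mathcal C_d$ on each full group and the zero code on the remainder. The redundancy is at most $(1-R_d)K+N$.

Independently in each full group, draw $V$ from Lemma~\ref{lem:mask}, and draw an independent set $U$ containing each coordinate independently with probability $u$. Within the group, put
\[
Z:=V\setminus U,\qquad S:=V\cap U.
\]
Let $F$ consist of the elements of $Z$ that $U$ does not determine in the larger code $\mathcal C_{d+sq}$. In the remainder, take $S=F=\emptyset$, and put each index in $Z$ independently with probability $p:=b(1-u)$.

We check the conditions of Lemma~\ref{lem:exact}. Condition (i) holds with $p_0=p^t$. For (ii), suppose that $\chi\in\mathcal C_d$ vanishes on $V\cap U$. Then the product $\chi\mathbf 1_V$ belongs to $\mathcal C_{d+sq}$ and vanishes on all of $U$. It therefore vanishes on $Z\setminus F$, where it equals $\chi$. For (iii),
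\begin{align*}
\E|Z|&=pK\geq(1-2^{-c})(1-u)(D+M),\\
\E|S|&\leq buK\leq u(D+M),
\end{align*}
and the choices of $u$ and $c$ provide a constant $\eta>0$. Finally, Lemma~\ref{lem:erasure}, applied to $\mathcal C_{d+sq}$, gives $\E|F|=o(pK)=o(D)$. We conclude that
\[
\frac{L_t}K\leq1-u_0+\frac{2s+1}{\sqrt m}+o(1).
\]

In part (a), $2s+1\leq7\log t$ and $k=\gamma\log K+O(1)$, so $m^{-1/2}\leq2\sqrt\gamma+o(1)$. In part (b), $s\leq h=O(1)$ and $m\to\infty$. Letting $u_0\to x_0/(1+x_0)$ proves both parts.\hfill$\square$

\end{document}
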